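# The Cost of a Lagged Dependent Variable in Principal Component Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brownlees, Guðmundsson and Wang conjecture that their oracle inequality for principal component regression extends to regressions that also contain lags of the target. We show that the direct extension is false and determine what replaces it. We consider $T$ observations of a sub-Gaussian, strongly mixing process with polynomially many predictors $p$ and bounded lag coefficients. The leading eigenvalues have order $p^\alpha$, where $\alpha>1/2$ and $p^{1-\alpha}=o(\sqrt T)$. With one component and no lag, the estimation error is of order $1/T$. With one possibly collinear lag, the worst-case error of least squares is at least of order $p/T$. Our main result is that the minimax rate is $p^{1-\alpha}/T$ among all linear forecasting rules that see the training predictors only through the estimated component and its loadings. A ridge penalty attains this rate, while sample splitting restores $1/T$. The lower bounds hold already for Gaussian processes.

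**Keywords:** principal component regression, diffusion index forecasts, oracle inequality, minimax lower bound

## 1 Introduction

Principal component regression (PCR) first compresses a large panel of predictors into a few components and then regresses the target on them. In macroeconomic forecasting the second step usually includes lags of the target as well (Stock and Watson, 2002).

Brownlees, Guðmundsson and Wang (2026), henceforth BGW, analyse PCR without lags as an empirical risk minimizer (ERM). They specify no model for the target, and they allow a singular covariance matrix. If the $K$ leading eigenvalues have order $p^\alpha$, with $\alpha\ge1/2$ and $p$ not too large, their bound on the estimation error is $K\log(T)/T$. In their introduction they conjecture that these results extend to PCR augmented with lags.

This paper shows that one lag can cost a power of $p$, and that for $\alpha<1$ no change to the second step avoids such a cost. Let $s=p^{1-\alpha}/T$. Let $\delta\ge0$ be a lower bound on the smallest eigenvalue of the joint covariance matrix of the population components and the lags. Under the assumptions of Section 3, which include $\alpha>1/2$ and $s=o(T^{-1/2})$, the worst-case estimation errors are as follows.

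| Procedure | Rate | Rate at $\delta=0$ |
|---|---|---|
| Least squares in the second step | $1/T+s^2/(\delta+sp^{-\alpha})$ | $p/T$ |
| Best possible second step | $1/T+s^2/(\delta+s)$ | $p^{1-\alpha}/T$ |
| Best possible rule | $1/T$ | $1/T$ |

The lower bounds are proved for one component and one lag. The upper bounds hold for any fixed numbers of components and lags. The upper bound in the first row requires the rate to be polynomially small.

The second row is the main result. Within the sample, an estimated component can contain a multiple of order $s$ of the target that it is meant to forecast. We show that this spurious predictor is indistinguishable, in total variation, from a genuine predictor in another admissible process.

Our results connect with three strands of the literature.

The first is factor-augmented regression (Bai and Ng, 2006; Gonçalves and Perron, 2014). The closest contribution is Jiang, Uematsu and Yamagata (2025), who derive the bias of least squares under the same two restrictions on $\alpha$ and $s$. These papers assume a positive definite limiting design matrix, which keeps $\delta$ away from zero. Fan and Liao (2022) handle a design that degenerates because there are too many factors, using weights independent of the idiosyncratic errors.

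The second concerns the bias of sample components, whether from shrinkage of predicted scores (Lee, Zou and Wright, 2010) or from heteroskedasticity (Zhang, Cai and Wu, 2022). Zhao (2026) proves a lower bound for PCR that is uniform over the number of components, and BGW prove one whose estimation term is $K/T$. Both bounds concern PCR itself with independent data and no lags. Ours covers every second step, in a range where PCR without lags has the optimal rate.

The third is estimation with many instruments, where a first step also overfits the errors of the second. Sample splitting is a classical remedy there (Angrist and Krueger, 1995), and we borrow it.

Sections 2 and 3 give the framework and the assumptions. Section 4 states the results, Section 5 discusses the rates and Section 6 proves the theorems. Section 7 concludes. The supporting propositions are proved in the appendix.

## 2 Basic Framework

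Let $\{(Y_t,X_t')'\}$ be a stationary zero-mean process with $X_t\in\mathbb R^p$, and let $W_t=(Y_{t-1},\dots,Y_{t-L})'$. We observe $(Y_t,X_t,W_t)$ for $t=1,\dots,T$. A symbol without its time index denotes the stacked observations, so $X$ is $T\times p$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms.

A *rule* maps the data to coefficients $(\hat\theta,\hat\varphi)$ and forecasts with $\hat f_t=\hat\theta'X_t+\hat\varphi'W_t$. Let $f_t^*=\theta^{*\prime}X_t+\varphi^{*\prime}W_t$ be the best linear predictor, and let $\varepsilon_t=Y_t-f_t^*$. The excess risk of the rule is
$$\mathcal E=\|Y_t-\hat f_t\|_{L_2}^2-\|Y_t-f^*_t\|_{L_2}^2=\|\hat f_t-f_t^*\|_{L_2}^2 .$$
The norms integrate over a validation observation drawn independently of the data.

**Step 1.** Let $\hat\Lambda_K$ and $\hat V_K$ contain the $K$ leading eigenvalues and eigenvectors of $X'X/T$. Set $\hat P_t=\hat\Lambda_K^{-1/2}\hat V_K'X_t$.

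**Step 2.** Given a penalty $\xi\ge0$, forecast with $\hat\vartheta'\hat P_t+\hat\varphi'W_t$, where $(\hat\vartheta,\hat\varphi)$ minimizes
$$\frac1T\sum_{t=1}^T(Y_t-\vartheta'\hat P_t-\varphi'W_t)^2+\xi(|\vartheta|^2+|\varphi|^2).\tag{1}$$
The *augmented ERM* is the case $\xi=0$.

A *two-step rule* is any measurable rule that depends on the data only through $(Y,W)$ and $X\hat V_K\hat V_K'$. It may therefore use all the output of Step 1: scores, loadings and leading eigenvalues. Examples include ridge, lasso, pretesting and model averaging applied to $(\hat P_t,W_t)$, with any tuning based on that output. Rules that use the residuals of Step 1, or repeat it on subsamples, are not included.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\mathbb E X_tX_t'$, and let $\Lambda_K=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$. Let $V_K$ contain the first $K$ eigenvectors and $V_R$ the rest. Define
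$$P_t=\Lambda_K^{-1/2}V_K'X_t,\qquad u_t=V_R'X_t,\qquad z_t=(P_t',W_t')' .$$
Then $f_t^*=z_t'\beta^*+a_t$, where $a_t=\theta^{*\prime}V_Ru_t$. As in BGW, $A=\mathbb Ea_t^2$ is the *approximation error*.

## 3 Assumptions

Fix $K$, $L$, $C_0\ge2$, $r\in(0,1]$ and $\alpha\in(1/2,1]$. Let $\delta=\delta_T\in[0,1]$ be any sequence.

**A.1 (Distribution).** $\mathbb EY_t^2=1$. Every linear combination $x_t$ of the entries of $(Y_t,X_t,W_t)$ satisfies $\|x_t\|_{L_q}\le C_0\sqrt q\,\|x_t\|_{L_2}$ for all $q\ge2$.

**A.2 (Dependence).** The strong mixing coefficients of $\{(Y_t,X_t)\}$ satisfy $\alpha_{\rm mix}(l)\le C_0\exp(-l^r/C_0)$.

**A.3 (Eigenvalues).** $p^\alpha/C_0\le\lambda_K\le\lambda_1\le C_0p^\alpha$ and $\lambda_{K+1}\le C_0$.

**A.4 (Number of predictors).** $p=\lfloor C_pT^{r_p}\rfloor$, where $C_p,r_p>0$ and $r_p(1-\alpha)<1/2$.

**A.5 (Lags).** The coefficients of $f_t^*$ can be chosen with $|\varphi^*|\le C_0$, and $A$ refers to such a choice. Moreover, $\mathbb Ez_tz_t'\succeq\delta I$.

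Assumption A.1 implies the small-ball condition, by the Paley–Zygmund inequality. When $\delta=0$, A.5 does not restrict collinearity. Throughout we write $\lambda=p^\alpha$ and $s=p/(\lambda T)$. Then $s\ge1/T$, and
$$Ts^2\to0,\qquad Ts/\lambda=p/\lambda^2\to0,\tag{2}$$
both at polynomial speed.

Let $\mathcal P$ be the class of processes that satisfy A.1–A.5. The lower bounds hold in each of two subclasses, both with $A=0$.

- $\mathcal P^G$ consists of the Gaussian, 2-dependent members.
- $\mathcal P^H$ consists of the members whose $\beta$-mixing coefficients satisfy $\beta(1)\le1/2$ and $\beta(2)=0$, and for which the conditional second moments of $(Y_t,X_t)$ given the past are constant.

BGW's presentation of their results uses strong mixing and an independent validation observation, as we do. Their July 2026 manuscript instead assumes $\beta$-mixing and restricts conditional moments. The class $\mathcal P^H$ meets these stronger conditions with an arbitrarily large mixing exponent.

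## 4 Main Results

We say that a rule *attains* $B_T$ if, for every $\eta>0$, there is a $C$ such that for all large $T$
$$\inf_{\mathcal P}\ \mathbb P(\mathcal E\le2A+CB_T)\ge1-\eta .$$
We call $B_T$ a *lower bound* for a family of rules if there is a $c>0$ such that, for all large $T$, every rule in the family satisfies
$$\sup_{\mathcal P^G}\mathbb P(\mathcal E\ge cB_T)\ge\tfrac14\qquad\text{and}\qquad\sup_{\mathcal P^H}\mathbb P(\mathcal E\ge cB_T)\ge\tfrac14 .$$

**Theorem 1 (Two-step rules).** *Let*
$$B_T^S=\frac1T+\frac{s^2}{\delta+s}.$$
*(i) For $K=L=1$, $B_T^S$ is a lower bound for all two-step rules.*

*(ii) For all fixed $K$ and $L$, the rule (1) with $\xi=s$ attains $B_T^S$.*

**Theorem 2 (Empirical risk minimization).** *Let*
$$B_T^E=\frac1T+\frac{s^2}{\delta+s/\lambda}.$$
*(i) For $K=L=1$, $B^E_T$ is a lower bound for the augmented ERM.*

*(ii) For all fixed $K$ and $L$, the augmented ERM attains $B_T^E$, provided that $B^E_T=O(T^{-\epsilon})$ for some $\epsilon>0$.*

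**Theorem 3 (Unrestricted rules).** *(i) For $K=L=1$, $1/T$ is a lower bound for all rules.*

*(ii) For all fixed $K$ and $L$, the rate $1/T$ is attained by running Step 1 on the dates $t\le T/3$ and Step 2, with $\xi=1/T$, on the dates $t>2T/3$.*

None of the three procedures needs to know $\delta$. Theorem 3(i) is the usual parametric bound (cf. Tsybakov, 2003) and is included for completeness.

## 5 More on the Learning Rates

**The conjecture.** Without lags we may take $\delta=1$, and Theorem 2(ii) gives the rate $1/T$. With one lag and $\delta=0$, the lower bound is $s\lambda=p/T$. This is the order of the error of least squares on all $p$ predictors, and it does not vanish when $p\ge T$. The bound holds in $\mathcal P^H$, so BGW's inequality does not extend to the augmented ERM under their assumptions. The missing condition is also identified: for $K=L=1$, the augmented ERM attains $1/T$ if and only if
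$$\delta\gtrsim p^{2-2\alpha}/T.\tag{3}$$

**Strong signal.** If $\alpha=1$, then $s=1/T$. A ridge penalty of size $1/T$ restores the optimal rate for every $\delta$.

**Weak signal.** If $\alpha<1$, condition (3) is necessary for *any* two-step rule to attain $1/T$. For example, let $\alpha=0.6$, $p=T$ and $\delta=0$. The augmented ERM is inconsistent, the best two-step rule has rate $T^{-0.6}$, and sample splitting has rate $T^{-1}$.

**Exact collinearity is not needed.** If the lagged target is itself a factor of the panel, with idiosyncratic noise of unit covariance, then $\delta$ is of order $p^{-\alpha}$. Once $p\ge T$, this is small enough for $B_T^S$ to have its full order $p^{1-\alpha}/T$.

## 6 Proof of the Main Results

### 6.1 Two designs

Let $K=L=1$, $n=p-1$, $\gamma\in(0,1/4]$, $\sigma\in[0,1)$ and $\rho=\sqrt{1-\sigma^2}$. Let $e_t$ be i.i.d. $N(0,1)$ and independent of $\{(Y_t,u_t)\}$. Set
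$$P_t=\rho Y_{t-1}+\sigma e_t,\qquad X_t=(\sqrt\lambda P_t,\ u_t')',\tag{4}$$
where $(Y_t,u_t)$ follows one of two designs.

**Design G.** The $Y_t$ are i.i.d. $N(0,1)$. Independently, the $n$ coordinates of $u_t$ are independent Gaussian MA(1) processes with variance one and first autocorrelation $\gamma$. Put $\zeta_t=Y_t+Y_{t-2}$ and $k=2$. Let $N$ be the $T\times T$ matrix with ones next to the diagonal and zeros elsewhere.

**Design H.** The $Y_t$ are i.i.d. uniform signs. We set $u_t=(1+\gamma Y_tY_{t-1})^{1/2}g_t$, where the $g_t$ are i.i.d. $N(0,I_n)$ and independent of the signs. Put $\zeta_t=Y_t$, $k=1$ and $N=\operatorname{diag}(Y_tY_{t-1})$.

Let $U$ be the $T\times n$ matrix with rows $u_t'$. In both designs, given $\{Y_t\}$, the columns of $U$ are i.i.d. $N(0,\Gamma)$, where
$$\Gamma=I+\gamma N,\qquad \tfrac12I\preceq\Gamma\preceq\tfrac32I .$$
Moreover $NW=\zeta$, apart from the two end coordinates in Design G. Thus multiplying the lag by $\Gamma$ produces a multiple of the target.

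The covariance matrix of $X_t$ is $\operatorname{diag}(\lambda,I_n)$. The target is uncorrelated with $(X_t,Y_{t-1})$, so $f_t^*=0$ and $A=0$. The smallest eigenvalue of $\mathbb Ez_tz_t'$ is $1-\rho\ge\sigma^2/2$. Both processes are 1-dependent.

In Design H, every linear combination in A.1 is the sum of a combination of two signs and a conditionally centred Gaussian variable. The conditional variance of the latter is at most $5/4$ times its variance, which gives A.1. The future depends on the past only through one sign, so $\beta(1)\le1/2$. The conditional second moments of $(Y_t,X_t,Y_{t-1})$ given the past are constant. In particular, $\mathcal E$ also equals the excess conditional risk at date $T+1$, the criterion in BGW's manuscript.

Hence the designs belong to $\mathcal P^G$ and $\mathcal P^H$, respectively, whenever $\sigma^2\ge2\delta$.

### 6.2 Lower bounds

Let $\hat v$ be the leading unit eigenvector of $X'X$, with first coordinate $\hat v_1\ge0$. Let $F=X\hat v/\sqrt\lambda$ be the vector of estimated scores. For $\omega\ge0$, define the stationary process
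$$F_t^\omega=\rho(1+s/2)Y_{t-1}+\rho\gamma s\,\zeta_t+\sigma e_t+\sqrt\omega\,u_{1t}.\tag{5}$$

**Proposition 1.** *In either design, suppose that $s\le\sigma^2\to0$. Let $\omega=\chi^2/(\lambda^2T)$, where $\chi^2$ is an independent chi-squared variable with $n$ degrees of freedom. Then the total variation distance between the laws of $(Y,W,F)$ and $(Y,W,F^\omega)$ tends to zero.*

**Proposition 2.** *In either design, let $v=\sigma^2+s/\lambda$ and suppose that $T\gamma^2s^2/v\to\infty$. Then the augmented ERM satisfies*
$$\mathcal E=\frac{\gamma^2s^2(v+s^2)}{(v+k\gamma^2s^2)^2}\,(1+o_P(1)).$$

**Proof of Theorem 3(i).** Take $X_t=(\sqrt\lambda P_t,0,\dots,0)'$. Let $(Y_t,P_t)$ be i.i.d. Gaussian pairs with unit variances and correlation $\pm b$, where $b=1/(4\sqrt T)$. Both processes lie in $\mathcal P^G\cap\mathcal P^H$. The Kullback–Leibler divergence between the two samples is $2Tb^2/(1-b^2)\le1/7$, so their total variation distance is below $1/2$. The law of $(X_t,W_t)$ is the same under both, and every forecast is at $L_2$ distance at least $b$ from one of $\pm bP_t$. Under one of the processes, therefore, $\mathbb P(\mathcal E\ge b^2)\ge1/4$. ∎

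**Proof of Theorem 1(i).** If $\delta+s\ge Ts^2$, then $B_T^S\le2/T$ and Theorem 3(i) applies. Otherwise $B_T^S\le2s^2/(\delta+s)$. In that case fix either design, and put
$$\gamma=\tfrac14,\qquad\sigma^2=4\delta+s\to0,\qquad c_0=\frac{\gamma s}{2\sigma^2}.$$
We use Le Cam's method with two priors.

*Prior 0.* The predictors are $OX_t$, where $X_t$ is given by (4) and $O$ is a Haar orthogonal matrix. Step 1 returns $\sqrt\lambda Fw'$, where $w=O\hat v$. The vector $w$ is uniform on the sphere and independent of $(Y,W,F)$.

*Prior 1.* The predictors are $\sqrt\lambda F_t^\omega w$, where $w$ is uniform on the sphere. Independently, $\omega$ is drawn as in Proposition 1, conditionally on $\omega\le2s/\lambda$. This event has probability tending to one. Step 1 returns $\sqrt\lambda F^\omega w'$.

We check that Prior 1 is supported on the relevant subclass. Fix $(\omega,w)$. The variable $D_t=F_t^\omega-\rho(1+s/2)Y_{t-1}$ is uncorrelated with $Y_{t-1}$. Its covariance with $Y_t$ is $\rho\gamma s$, and its variance is
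$$k\rho^2\gamma^2s^2+\sigma^2+\omega=\sigma^2(1+o(1)).$$
Therefore $f_t^*=c_1D_t$, where $c_1=2c_0(1+o(1))\le1/4+o(1)$. This gives $|\varphi^*|\le1$. The smallest eigenvalue in A.5 is $\sigma^2(1/2+o(1))\ge\delta$. The covariance matrix of the predictors has the single nonzero eigenvalue $\lambda(1+o(1))$, so A.3 holds and $A=0$. The remaining conditions follow as in Section 6.1, with 2-dependence in Design G.

Now take any two-step rule and let $\hat c=\sqrt\lambda\,\hat\theta'w$. Let $\pi$ be the probability under Prior 0 that $|\hat c|>c_0$. By Proposition 1, the same event has probability $\pi+o(1)$ under Prior 1.

Under Prior 1, $\mathcal E\ge(\hat c-c_1)^2\operatorname{Var}(D_t)$. Hence $\mathcal E\ge c_0^2\sigma^2/2$ with probability at least $1-\pi-o(1)$.

Under Prior 0, let $O_1$ be the first column of $O$. The contribution of $e_t$ to the forecast gives $\mathcal E\ge\sigma^2\lambda(\hat\theta'O_1)^2$. Given the unrotated sample and $w$, the vector $\hat\theta$ is fixed and $O_1-\hat v_1w$ is symmetrically distributed. So $\sqrt\lambda|\hat\theta'O_1|\ge|\hat c|\hat v_1$ with conditional probability at least $1/2$. Lemma 2 below gives $\hat v_1\to1$ in probability. Hence $\mathcal E\ge c_0^2\sigma^2/2$ with probability at least $\pi/2-o(1)$.

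Finally, $\max(1-\pi,\pi/2)\ge1/3$ and $c_0^2\sigma^2\ge s^2/(256(\delta+s))$. Some process in the support of one of the priors therefore gives the claim. ∎

**Proof of Theorem 2(i).** Let $v=2\delta+s/\lambda$. By passing to subsequences, we may assume that $Ts^2/v$ is either bounded or divergent. In the first case Theorem 3(i) applies. In the second, $\delta\to0$, and we take $\sigma^2=2\delta$ and $\gamma=\min(1/4,\sqrt v/s)$. Then $T\gamma^2s^2/v\to\infty$, $v+k\gamma^2s^2\le3v$ and $\gamma^2(v+s^2)\ge v/16$. Proposition 2 gives $\mathcal E\ge(1+o_P(1))s^2/(144v)$. ∎

### 6.3 Upper bounds

The next three results hold along every sequence of processes in $\mathcal P$, which gives the uniformity required in Section 4. We write $\|\cdot\|_T$ for the empirical $L_2$ norm.

**Lemma 1.** *(i) If $x_t$ and $y_t$ are linear combinations as in A.1, then*
$$\operatorname{Var}\Big(\frac1T\sum_tx_ty_t\Big)\le \frac CT\|x_t\|_{L_2}^2\|y_t\|_{L_2}^2 .$$
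*(ii) Let the entries of $Z_t$ form an orthonormal basis of the span of $(X_t,W_t)$. For every $\epsilon>0$,*
$$\|Z'Z/T-I\|=O_P\big(T^\epsilon(\sqrt{p/T}+p/T)\big).$$

By part (ii) and (2),
$$\frac{\|U\|^2}T=\begin{cases}O_P(1),&r_p<1,\\ O_P(T^\epsilon p/T)\text{ for every }\epsilon>0,&r_p\ge1,\end{cases}\qquad\text{so}\qquad\frac{\|U\|^2}{T}=o_P(\lambda^2/p).\tag{6}$$

**Lemma 2.** *We have $\|V_R'\hat V_K\|^2=O_P(s)$. Both in and out of sample, $\hat P_t=HP_t+B'u_t$, where $\|B\|^2=O_P(s/\lambda)$ and, with probability tending to one, $\|H\|+\|H^{-1}\|\le C$.*

**Proposition 3.** *Run Step 2 on a block of dates of length comparable to $T$, with $\delta+\xi>0$. Use scores $HP_t+B'u_t$, where $H$ is bounded as in Lemma 2. Suppose that, on this block,*
$$\|B\|^2+\|UB\|^2/T=o_P\big(\min\{\delta+\xi,\,1/T\}\big),\qquad|B'U'\varepsilon|/T=O_P(\ell).$$
*Then $\mathcal E\le2A+O_P\big(1/T+(\ell^2+\xi^2)/(\delta+\xi)\big)$.*

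**Proof of Theorem 1(ii).** Lemma 2, (2) and (6) give $\|B\|^2+\|UB\|^2/T=o_P(1/T)$. Lemma 1(i) gives $|U'\varepsilon|/T=O_P(\sqrt{p/T})$, so we may take $\ell=\sqrt{s/\lambda}\sqrt{p/T}=s$. Apply Proposition 3 with $\xi=s\ge1/T$. ∎

**Proof of Theorem 2(ii).** By passing to subsequences, we need only consider two cases.

Suppose first that $\delta\lambda/s\to\infty$. Then $s^2/\delta$ is polynomially small. By Lemma 2 and (6), $\|B\|^2+\|UB\|^2/T=O_P(s/\lambda+T^\epsilon s^2)$ for every $\epsilon>0$. This is $o_P(\delta)$, as well as $o_P(1/T)$. Apply Proposition 3 with $\xi=0$ and $\ell=s$.

Suppose next that $\delta\lambda/s$ is bounded. Then $B_T^E\asymp p/T$, so $r_p<1$. By Lemma 1(ii), empirical and population norms agree up to a factor $1+o_P(1)$, uniformly on the span of $(X_t,W_t)$. Let $\Pi$ project onto the columns of $(\hat P,W)$, which lie in the column space of $Z$. Then
$$\|\hat f-f^*\|_T\le\|(I-\Pi)f^*\|_T+\|\Pi\varepsilon\|_T\le\|a\|_T+C|\beta^*|\frac{\|UB\|}{\sqrt T}+2\frac{|Z'\varepsilon|}T$$
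with probability tending to one. Assumption A.5 and $\|f_t^*\|_{L_2}\le1$ imply $|\beta^*|\le C$. By Lemma 1(i), the right side is $(1+o_P(1))\sqrt A+O_P(\sqrt{p/T})$. Squaring gives the claim. ∎

**Proof of Theorem 3(ii).** Lemma 2, applied to the first block, gives $\|B\|^2=O_P(s/\lambda)=o_P(1/T)$. Let $U$ and $\varepsilon$ now refer to the last block, and let $G$ be either $U'U/T$ or $U'\varepsilon\varepsilon'U/T$. By A.3 and Lemma 1(i), $\|\mathbb EG\|\le C$. The entries of $G$ have $L_2$ norm at most $CT$.

Let $x$ be a unit vector determined by the first block. The covariance inequality (7) of the appendix gives
$$\mathbb E\,x'Gx\le\|\mathbb EG\|+\sum_{i,j}|\operatorname{Cov}(x_ix_j,G_{ij})|\le C+Cp^2T\,\alpha_{\rm mix}(\lfloor T/4\rfloor)^{1/2}=O(1).$$
Applying this to the normalized columns of $B$, we obtain
$$\|UB\|^2/T=O_P(\|B\|^2)=o_P(1/T),\qquad |B'U'\varepsilon|/T=O_P(\|B\|/\sqrt T)=o_P(1/T).$$
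Apply Proposition 3 with $\xi=\ell=1/T$. ∎

## 7 Conclusions

In a range where PCR has the optimal rate, adding one lag preserves that rate in the worst case if and only if (3) holds. With a strong signal, a small ridge penalty removes this restriction. With a weak signal, no second step can remove it, although sample splitting does. Our analysis keeps $K$, $L$ and the confidence level fixed. It does not determine the rates when $K$ grows or when $\alpha\le1/2$.

## Appendix: Proofs

We use the inequality of Davydov (1968). If $x$ and $y$ are determined by dates at least $l$ apart, with all dates of $x$ coming first, then
$$|\operatorname{Cov}(x,y)|\le C\,\alpha_{\rm mix}(l)^{1/2}\|x\|_{L_q}\|y\|_{L_{q'}},\qquad 1/q+1/q'=1/2.\tag{7}$$

We also use two Gaussian facts about the designs of Section 6.1. Let $\Xi=UU'-n\Gamma$, and condition on $\{(Y_t,e_t)\}$. For fixed vectors $x$ and $y$, we have $\mathbb E(x'\Xi y)^2=n\{(x'\Gamma x)(y'\Gamma y)+(x'\Gamma y)^2\}$. Also $\mathbb E(\operatorname{tr}\Xi)^2=2n\operatorname{tr}\Gamma^2$. Hence
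$$x'\Xi y=O_P(\sqrt p\,|x||y|),\quad|\Xi x|=O_P(\sqrt{pT}\,|x|),\quad\|\Xi\|_F=O_P(T\sqrt p),\quad\operatorname{tr}\Xi=O_P(\sqrt{pT}).\tag{8}$$
Next, for fixed $x\ne0$, put $\tau=x'\Gamma x$ and $\chi^2=|U'x|^2/\tau$. This variable is chi-squared with $n$ degrees of freedom. Regressing each column of $U$ on its inner product with $x$ gives
$$UU'x\mid\chi^2\ \sim\ N\big(\chi^2\Gamma x,\ \chi^2(\tau\Gamma-\Gamma xx'\Gamma)\big).\tag{9}$$

### Proof of Proposition 1

We invert the map from $P$ to $F$ and bound the density of $F$ by a Gaussian mixture.

*Step 1: the inverse map.* Write $\hat v=(\hat v_1,\hat v_u')'$. The eigenvector equation gives $U'F=\sqrt\lambda|F|^2\hat v_u$. By definition, $F=\hat v_1P+U\hat v_u/\sqrt\lambda$. Hence, when $\hat v_1>0$, we have $P=\Phi_U(F)$, where
$$\Phi_U(x)=\kappa\Big(I-\frac{UU'}\mu\Big)x,\qquad\mu=\lambda|x|^2,\qquad\kappa=\Big(1-\frac{|U'x|^2}{\lambda|x|^4}\Big)^{-1/2}.$$

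*Step 2: a typical set.* With $\tau$ and $\chi^2$ as in (9), let $\mathcal G$ be the set of pairs $(x,U)$ satisfying
$$\big||x|^2-T\big|+|\tau-T|\le\sqrt T\log T,\qquad|\chi^2-n|\le\sqrt p\log T,\tag{10}$$
$$|\operatorname{tr}\Xi|\le\sqrt{pT}\log T,\qquad\|\Xi\|_F\le T\sqrt p\log T.\tag{11}$$
By Lemma 2, (2) and (6),
$$|F-P|\le(1-\hat v_1)|P|+\|U\||\hat v_u|/\sqrt\lambda=o_P(1).$$
Both $|P|^2$ and $P'\Gamma P$ equal $T+O_P(\sqrt T)$, so the same holds with $F$ in place of $P$. Expanding $F'\Xi F$ around $P$ and using (8) gives $F'\Xi F=O_P(T\sqrt p)$. At $x=F$ we have $\chi^2-n=F'\Xi F/\tau$. Therefore $(F,U)\in\mathcal G$ with probability tending to one.

From now on we condition on $\{Y_t\}$ with $|W|^2\le2T$, an event whose probability also tends to one. The deterministic error terms below are uniform on this event.

*Step 3: the Jacobian.* Let $E=UU'/\mu$. On $\mathcal G$, by (2),
$$\|E\|_F\le C\big(s\sqrt T+\sqrt p\log(T)/\lambda\big)\to0 .$$
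Differentiation gives
$$D\Phi_U(x)=\kappa\Big[I-E+\frac{2Exx'}{|x|^2}+(I-E)x(\nabla\log\kappa)'\Big],\qquad|\nabla\log\kappa|\le\frac{C\|E\|}{|x|}.$$
The last two terms in the bracket have rank at most one and norm $O(\|E\|)$. Thus $\det D\Phi_U(x)=\kappa^T\exp(-\operatorname{tr}E+o(1))$.

Let $M=\kappa(I-\chi^2\Gamma/\mu)$. Its determinant is $\kappa^T\exp(-\chi^2\operatorname{tr}\Gamma/\mu+O(Ts^2))$. Also
$$\operatorname{tr}E-\frac{\chi^2\operatorname{tr}\Gamma}\mu=\frac{\operatorname{tr}\Xi+(n-\chi^2)\operatorname{tr}\Gamma}\mu=O\Big(\frac{\sqrt p\log T}\lambda\Big)=o(1).$$
Hence $\det D\Phi_U(x)=(1+o(1))\det M$ on $\mathcal G$.

*Step 4: integrating out $U$.* Conditionally on $\{Y_t\}$, the vector $P$ is independent of $U$ and has the $N(\rho W,\sigma^2I)$ density, which we call $\phi$. The change-of-variables inequality, which does not require injectivity, gives for every Borel set $\mathcal A$
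$$\mathbb P\big(F\in\mathcal A,\ (F,U)\in\mathcal G\big)\le(1+o(1))\int_{\mathcal A}\mathbb E_U\big[1_{\{(10)\}}\,\phi(\Phi_U(x))\det M\big]\,dx.\tag{12}$$
We dropped (11) after using it to bound the Jacobian.

In the integrand $x$ is fixed, and $M$, $\kappa$ and (10) depend on $U$ only through $\chi^2$. By (9), $\mathbb E_U[\phi(\Phi_U(x))\mid\chi^2]$ is the density at $Mx$ of
$$N\big(\rho W,\ \sigma^2I+\tilde\omega(\Gamma-\Gamma xx'\Gamma/\tau)\big),\qquad\tilde\omega=\kappa^2\chi^2\tau/\mu^2 .$$
On (10), $\tilde\omega=O(s/\lambda)=o(\sigma^2)$. Deleting the rank-one term enlarges the covariance matrix and multiplies its determinant by $1+o(1)$. Given $\chi^2$, the integrand of (12) is therefore at most $(1+o(1))1_{\{(10)\}}q_{x,\chi}(x)$, where $q_{x,\chi}$ is the density of
$$N\big(\rho M^{-1}W,\ M^{-2}(\sigma^2I+\tilde\omega\Gamma)\big).$$

*Step 5: removing the dependence of the parameters on $x$.* Let $\omega=\chi^2/(\lambda^2T)$, and let $q_\chi$ be the density of
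$$N\big(\rho\{I+s(\Gamma-I/2)\}W,\ \sigma^2I+\omega\Gamma\big).$$
Work in an eigenbasis of $\Gamma$, with ordered eigenvalues $h_1\le\dots\le h_T$. Let $m_t$ be the coordinates of $W$ in this basis. Let $y_t$ be the coordinates of the argument of the densities, standardized to be i.i.d. $N(0,1)$ under $q_\chi$. Under $q_{x,\chi}$ they are independent Gaussian variables with means $a(h_t)m_t$ and precisions $1+b(h_t)$. Here, writing $M(h)=\kappa(1-\chi^2h/\mu)$,
$$a(h)=\rho\,\frac{M(h)^{-1}-1-s(h-1/2)}{\sqrt{\sigma^2+\omega h}},\qquad1+b(h)=M(h)^2\,\frac{\sigma^2+\omega h}{\sigma^2+\tilde\omega h}.$$

Put $\iota=(p^{-1/2}+T^{-1/2})\log T$. On (10),
$$\chi^2/\mu=s(1+O(\iota)),\qquad\kappa=1+\tfrac s2(1+O(\iota)),\qquad\tilde\omega/\omega=1+O(T^{-1/2}\log T).$$
In the $C^1$ norm on $[1/2,3/2]$, it follows that $\|a\|\le Cs\iota/\sigma$ and $\|b\|\le C(s+\lambda^{-1}T^{-1/2}\log T)$. Since $\sigma^2\ge s$ and $sT/p=1/\lambda$,
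$$\sqrt T(\|a\|+\|b\|)\le\epsilon_T:=C\big(\lambda^{-1/2}+\sqrt s+s\sqrt T\big)\log T\to0 .$$

Using $\log(1+b)\le b$ and then summation by parts, we obtain
$$\log\frac{q_{x,\chi}}{q_\chi}\le\sum_t(1+b(h_t))a(h_t)m_ty_t-\frac12\sum_tb(h_t)(y_t^2-1)\le C\epsilon_TS,$$
where
$$S=T^{-1/2}\Big(\max_j\Big|\sum_{t\le j}m_ty_t\Big|+\max_j\Big|\sum_{t\le j}(y_t^2-1)\Big|\Big).$$
Thus the single function $\bar q_\chi=q_\chi e^{C\epsilon_TS}\ge q_\chi$ dominates every $q_{x,\chi}$ allowed by (10). Because $\sum_tm_t^2\le2T$, Doob's maximal inequality gives $\int q_\chi e^{cS}\le C$ for a small absolute constant $c>0$. Jensen's inequality then yields $\int(\bar q_\chi-q_\chi)=O(\epsilon_T)$.

*Step 6: conclusion.* The law of $\chi^2$ in (9) does not depend on $x$. So (12) gives, uniformly in $\mathcal A$,
$$\mathbb P(F\in\mathcal A)\le\mathbb E_\chi\int_{\mathcal A}q_\chi+\mathbb P((F,U)\notin\mathcal G)+o(1).$$
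This bounds the conditional total variation distance between the law of $F$ and the mixture of the $q_\chi$.

Finally, $I+s(\Gamma-I/2)=(1+s/2)I+\gamma sN$. In Design H, $q_\chi$ is therefore exactly the conditional density of $F^\omega$. In Design G, the covariances agree and the means differ by $O_P(s)$ in two coordinates. This costs $O_P(s/\sigma)=o_P(1)$ in total variation. Averaging over $\{Y_t\}$ completes the proof. ∎

### Proof of Proposition 2

The hypothesis and (2) imply $\sigma\to0$. Put $v_0=s/\lambda+\gamma^2s^2=o(1/T)$ and $\bar v=v+k\gamma^2s^2$. Note that $T\gamma^2s^2/\bar v\to\infty$.

*The estimated component.* Let $\Delta=UU'-nI=n\gamma N+\Xi$. By (8), $\|\Delta\|=O_P(p+T\sqrt p)=o_P(\lambda T)$. Hence the top eigenvalue of $XX'-nI=\lambda PP'+\Delta$ is $\nu=\lambda T(1+o_P(1))$. A corresponding eigenvector is $G=(I-\Delta/\nu)^{-1}P$, and it satisfies $\lambda P'G=\nu$.

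Set $b=U'G/\nu$ and $\hat s=n/\nu=s(1+o_P(1))$. The loading vector is proportional to $X'G=\nu(\lambda^{-1/2},b')'$. So the estimated component is a multiple of
$$(P_t+u_t'b)/(1+\hat s),\tag{13}$$
whose in-sample values are the entries of $G$.

*The regression.* Step 2 amounts to regressing $Y$ on $W$ and
$$D=G-\rho W=\sigma e+\gamma\hat sNP+\Xi P/\nu+R,\qquad R=\Delta^2G/\nu^2 .$$
By (8), $|\Delta x|/\nu=O_P(\sqrt{Tv_0})$ for $x\in\{P,Y,W\}$. The same holds for $x=G$, because $\Delta G=(I-\Delta/\nu)^{-1}\Delta P$. Since $Tv_0\to0$, each of $|R|$, $Y'R$ and $W'R$ is $o_P(\sqrt{Tv_0})$.

In both designs, $Y'NP/T\to1$, $|NP|^2/T\to k$ and $\operatorname{tr}\Gamma/T\to1$ in probability. The products $W'Y$, $W'e$, $Y'e$, $W'NP$ and $e'NP$ are $O_P(\sqrt T)$. By (9) with $x=P$, we have $|\Xi P|^2=pT^2(1+o_P(1))$.

The first three terms of $D$ thus have squared norms asymptotic to $T\sigma^2$, $Tk\gamma^2s^2$ and $Ts/\lambda$. They are asymptotically orthogonal, by these estimates and (8). We obtain
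$$|D|^2=T\bar v(1+o_P(1)),\qquad D'W=O_P(\sqrt{T\bar v}),\qquad D'Y=T\gamma s(1+o_P(1))+O_P(\sqrt{T\bar v}).$$
The coefficient on $D$ is therefore $\hat c=(\gamma s/\bar v)(1+o_P(1))$. The coefficient on $W$ is $\hat d=(W'Y-\hat cW'D)/|W|^2=O_P(T^{-1/2})$.

*The risk.* By (13), the forecast for a new observation is
$$\hat d\,Y_{t-1}+\frac{\hat c}{1+\hat s}\big(\sigma e_t+u_t'b-\hat s\rho Y_{t-1}\big).$$
We have $|U'P|^2=pT(1+o_P(1))$ and $|U'(G-P)|^2\le(n+\|\Delta\|)|\Delta G/\nu|^2=o_P(pT)$. So $|b|^2=(s/\lambda)(1+o_P(1))$.

The three variables in parentheses are uncorrelated. The second term of the forecast therefore has squared $L_2$ norm $\gamma^2s^2(v+s^2)\bar v^{-2}(1+o_P(1))$. This dominates $1/T$, because $v+s^2\ge\bar v$. The first term is thus negligible, and $f_t^*=0$ gives the claim. ∎

### Proof of Lemma 1

Part (i) follows by summing (7) over lags, using A.1 and A.2.

For (ii), assume $\epsilon<1$ and let $m=\lceil T^{\epsilon/2}\rceil$. Let $E_j$ be the average of $Z_tZ_t'-I$ over the dates $t\equiv j \pmod m$. For even $q$, $\operatorname{tr}E_j^q$ is a sum of at most $(p+L)^q$ averages of products of $q$ entries. Group the factors of each product by date and apply (7) at most $q-1$ times. This shows that $\mathbb E\operatorname{tr}E_j^q$ differs from its value for independent dates by at most $C_qp^q\alpha_{\rm mix}(m-L)^{1/2}$. The difference decays faster than every power of $T$.

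For independent dates, the sub-Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1, integrated) gives
$$\mathbb E\|E_j\|^q\le C_q\big(\sqrt{pm/T}+pm/T\big)^q .$$
Since $\|E_j\|^q\le\operatorname{tr}E_j^q\le(p+L)\|E_j\|^q$, the original process satisfies
$$(\mathbb E\|E_j\|^q)^{1/q}\le C_q\,p^{1/q}m\big(\sqrt{p/T}+p/T\big).$$
Choose $q>2r_p/\epsilon$ and average over $j$ with Minkowski's inequality. ∎

### Proof of Lemma 2

Write $X'X/T$ in the basis $(V_K,V_R)$, with blocks $\hat\Sigma_{ij}$. By Lemma 1(i), the eigenvalues of $\hat\Sigma_{11}$ lie in $[c\lambda,C\lambda]$ with probability tending to one, and $\|\hat\Sigma_{21}\|=O_P(\sqrt{\lambda p/T})$. By (6), $\|\hat\Sigma_{22}\|=o_P(\lambda)$. Interlacing and the bound $\|X'X/T\|\le\|\hat\Sigma_{11}\|+\|\hat\Sigma_{22}\|$ show that the diagonal entries of $\hat\Lambda_K$ are also of exact order $\lambda$.

Let $V_1=V_K'\hat V_K$ and $V_2=V_R'\hat V_K$. The identity $V_2\hat\Lambda_K=\hat\Sigma_{21}V_1+\hat\Sigma_{22}V_2$ gives $\|V_2\|=O_P(\sqrt s)$. Hence $V_1'V_1=I-V_2'V_2\to I$. Take $H=\hat\Lambda_K^{-1/2}V_1'\Lambda_K^{1/2}$ and $B=V_2\hat\Lambda_K^{-1/2}$. ∎

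### Proof of Proposition 3

To simplify notation, let the block have length $T$. Put $Q=(B(H')^{-1},0)$ and $x_t=z_t+Q'u_t$. After a change of coordinates, Step 2 regresses $Y_t$ on $x_t$ with penalty $\xi\beta'\Omega\beta$, where $cI\preceq\Omega\preceq CI$. Let
$$\hat S=x'x/T+\xi\Omega,\qquad S=\mathbb Ez_tz_t'+\xi I\succeq(\delta+\xi)I .$$

The span of $(z_t,a_t)$ has bounded dimension. By Lemma 1(i), empirical and population norms agree on it up to a factor $1+o_P(1)$. By hypothesis, both norms of $u_t'Q\beta$ are $o_P(\sqrt{\delta+\xi})|\beta|$, uniformly in $\beta$. Hence, with probability tending to one,
$$\hat S\succeq cS\qquad\text{and}\qquad\|x_t'\beta\|_{L_2}^2\le C\beta'\hat S\beta\quad\text{for all }\beta .$$

Since $Y=x\beta^*-UQ\beta^*+a+\varepsilon$, the estimate is $\beta^*+\beta_a+\beta_g$, where
$$\beta_a=\hat S^{-1}x'a/T,\qquad\beta_g=\hat S^{-1}\big(z'\varepsilon/T+Q'U'\varepsilon/T-x'UQ\beta^*/T-\xi\Omega\beta^*\big).$$
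Recall that $|\beta^*|\le C$. Using $|\hat S^{-1/2}x'y/T|\le\|y\|_T$ for the third term and Lemma 1(i) for the first, we get
$$\beta_g'\hat S\beta_g\le C\Big(|S^{-1/2}z'\varepsilon/T|^2+\frac{|Q'U'\varepsilon/T|^2+\xi^2}{\delta+\xi}+\frac{\|UQ\|^2}T\Big)=O_P\Big(\frac1T+\frac{\ell^2+\xi^2}{\delta+\xi}\Big).$$

The vector $\beta_a$ is the ridge fit of $a$ on $x$. So $\|x\beta_a-a\|_T\le\|a\|_T$ and $\beta_a'\hat S\beta_a\le\|a\|_T^2$. The second inequality gives $(\delta+\xi)|\beta_a|^2\le C\|a\|_T^2$. The norm comparisons above then yield $\|x_t'\beta_a-a_t\|_{L_2}\le(1+o_P(1))\sqrt A$.

Finally,
$$\hat f_t-f_t^*=(x_t'\beta_a-a_t)+x_t'\beta_g+u_t'Q\beta^*,$$
and the last term has $L_2$ norm $o_P(T^{-1/2})$. The triangle inequality and $(x+y)^2\le\frac32x^2+3y^2$ complete the proof. ∎
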